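# The Cramér–Rao Exponent for Poisson-Gaussian Parameter Estimation with Unknown Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gain $\alpha$, offset $c$ and read noise $\sigma$ of a Poisson-Gaussian sensor are usually estimated under a model for the intensities, such as constancy, smoothness or exponential decay. We determine what it costs to do without one. The pixel intensities over a fixed number of frames are drawn from an unknown law of bounded support. We evaluate the semiparametric Cramér–Rao bound as $\rho=\sigma/\alpha\to\infty$. For every fixed law whose support satisfies no entire analytic equation, the bound on each parameter is $\exp((\pi^2/6+o(1))\rho^2)$ divided by the number of pixels. This exponent is 24 times smaller than that of the classical method based on the periodicity of the photon peaks. When the intensities are of order $\rho^2$ and fill an interval without gaps, we also obtain the exact exponent. It is the smaller of two explicit quantities. One reflects the fact that photon counts stop at zero, and prevails when the scene has dim pixels. The other reflects periodicity, and prevails when all pixels are bright. Suitably tuned unbiased estimating equations attain these exponents. For the photobleaching model with a fixed density of amplitudes and rates, the cost is exponential in $\rho^2$ with one or two frames, and at most polynomial with three or more.

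## 1 Introduction

Restoring a photon-limited image requires the parameters of its noise, and these must often be inferred from the image itself. The standard model adds a Gaussian variable to a scaled Poisson count. The difficulty is that each observation comes with its own unknown Poisson intensity.

Published methods avoid this difficulty by restricting the intensities. Photon transfer [4] and photon counting histograms [5, 6] use a constant exposure. Single-image methods use local smoothness [2] or the band limit of the optics [3]. Jezierska, Chaux, Pesquet, Talbot and Engler [1] start from arbitrary intensities. They then impose an exponential decay in time, so that observations outnumber unknowns, and compute Cramér–Rao bounds for that model by simulation. It is natural to ask how much information remains if no restriction can be trusted.

This is an incidental parameter problem [8], which we treat through the mixture formulation of [9]. For a general signal in Gaussian noise, the noise variance can only be estimated at a logarithmic rate [11]. Discreteness changes the situation. As in Kendall's search for a quantum [7], the variable $\sin(2\pi(R-c)/\alpha)$ has mean zero whatever the intensity of the observation $R$. A related Fourier peak is used in [6]. However, the read noise damps this harmonic by $e^{-2\pi^2\rho^2}$, so the resulting variance grows like $e^{4\pi^2\rho^2}$. Functional differencing [10] describes all intensity-free moment equations abstractly. To our knowledge, the information they carry in the Poisson-Gaussian model has not been evaluated.

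We find its exact exponential order as $\rho\to\infty$, for fixed scenes free of analytic constraints and for gap-free scenes with intensities of order $\rho^2$. In the first case the exponent is $\pi^2/6$. In the second it is at most $\pi^2/3$ whenever the darkest intensities are $o(\rho^2)$, and it approaches $4\pi^2$ only when all pixels are bright.

The proofs reduce the problem to approximating a logarithm by entire functions. They draw on several classical ideas: the indeterminacy of the lognormal moment problem [13], Hermite's interpolation remainder, equilibrium measures and the Mhaskar–Saff functional [14], and Poletsky's analytic discs [15].

Section 2 sets out the problem and Section 3 states the bounds. Section 4 introduces the transform on which the proofs rest. The information is bounded from above in Section 5 and from below in Section 6. Section 7 returns to the model of [1], and Section 8 concludes. Three technical lemmas are proved in the appendices.

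## 2 Problem

For locations $1\le s\le S$ and times $1\le t\le T$, we observe
$$R_{s,t}=\alpha Q_{s,t}+W_{s,t}. \tag{1}$$
The parameter is $\theta=(\alpha,c,\sigma^2)$, with $\alpha,\sigma>0$. We assume that:

- the vectors $V_s=(V_{s,t})_{1\le t\le T}$ are independent, with an unknown common law $G$ of bounded support in $[0,\infty)^T$, called the *scene*;
- given these vectors, the $Q_{s,t}$ are independent Poisson variables with means $V_{s,t}$;
- the $W_{s,t}$ are independent $\mathcal N(c,\sigma^2)$ variables, independent of all the above.

We measure $R$ in photoelectrons, so that the true parameter is $(1,0,\rho^2)$, and we drop the index $s$.

| Symbol | Definition |
|---|---|
| $\rho$ | read noise in photoelectrons, $\sigma/\alpha$ |
| $\mathsf P_v(q)$ | Poisson probability $e^{-v}v^q/q!$ |
| $\varphi_q$ | density of $\mathcal N(q,\rho^2)$ |
| $p_v$ | $\sum_q \mathsf P_v(q)\varphi_q$ |
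| $\varphi_q,\ p_v$ for vectors $q,v$ | products over the $T$ frames |
| $p$ | density of $R$, equal to $\int p_v\,dG(v)$ |
| $\Delta=(\Delta_\alpha,\Delta_c,\Delta_\sigma)$ | direction in the space of $(\alpha,c,\sigma^2)$ |
| $\ell_\Delta$ | score $\partial_\Delta p/p$ |

*Table 1: Notation.*

Let $\mathcal H$ be the closure in $L^2(p)$ of the functions $\mathsf E[\beta(V)\mid R]$, with $\beta$ bounded. The efficient Fisher information is the $3\times3$ matrix $I$ defined by
$$\Delta^\top I\Delta=\operatorname{dist}^2(\ell_\Delta,\mathcal H). \tag{2}$$
Suppose that $I$ is invertible. Then, for every regular estimator, the limit law of $\sqrt S(\widehat\theta-\theta)$ is the convolution of $\mathcal N(0,I^{-1})$ with another law [12, Theorem 25.20 and Lemma 25.25]. Thus $I^{-1}/S$ is the Cramér–Rao bound for an unknown scene.

We call $G$ *unconstrained* if no nonzero entire function on $\mathbb C^T$ vanishes on its support. For $T=1$, this means that the support is infinite. For any $T$, it holds if the support has positive Lebesgue measure.

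## 3 Performance bounds

### 3.1 Fixed scenes

**Theorem 3.1** *Fix $T\ge1$ and an unconstrained scene $G$. As $\rho\to\infty$, every eigenvalue of $I$ equals*
$$\exp\Big(-\Big(\frac{\pi^2}{6}+o(1)\Big)\rho^2\Big).$$

Since all eigenvalues have the same exponent, knowing $c$ and $\sigma$ from dark frames does not improve the exponent for the gain.

### 3.2 Scenes whose shot noise is comparable to the read noise

We now let $G$ depend on $\rho$, under the following assumption.

**(H)** $G$ is supported on $[v_-,v_+]^T$, where $0\le v_-<v_+$, $v_+\ge1$ and $v_\pm/\rho^2\to\tau_\pm<\infty$. For a constant $\gamma\geq 1$ independent of $\rho$, every box $B\subset[v_-,v_+]^T$ satisfies
$$G(B)\ge\gamma^{-1}\big(\operatorname{vol}B/(v_+-v_-)^T\big)^\gamma .$$

The last condition excludes gaps. It holds, for instance, if $G$ dominates a fixed multiple of the uniform law.

Let $\xi=-\ln\sin^2\vartheta$, with $\vartheta$ uniform on $(0,\pi/2)$. Its Fourier series gives $\operatorname{Var}\xi=\pi^2/3$. Define
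$$m(y)=\max_{\pm}\tau_\pm(y-1),\qquad F(x)=\min_{u\in\mathbb R}\big\{u^2+(u-x)^2+m(e^{2u})\big\},\qquad \kappa=\min_{b\in\mathbb R}\mathsf EF(b+\xi), \tag{3}$$
and
$$\mathcal E_{\rm edge}=2\tau_-+\kappa,\qquad \mathcal E_{\rm comb}=\min_{\operatorname{Im}\lambda\ge\pi}\big\{|\lambda|^2+\tau_-|e^\lambda-1|^2\big\},\qquad \mathcal E=\min(\mathcal E_{\rm edge},\mathcal E_{\rm comb}). \tag{4}$$

**Theorem 3.2** *Fix $T\ge1$ and assume (H). As $\rho\to\infty$, every eigenvalue of $I$ equals $\exp(-(\mathcal E+o(1))\rho^2)$.*

To interpret (4), write
$$F(x)=\tfrac12x^2+\min_w\big\{\tfrac12(w-x)^2+m(e^w)\big\}.$$
The second term is the Moreau envelope of a convex function. Hence $F'$ is Lipschitz, $1\le F''\le2$ almost everywhere, and $x^2/2-\tau_-\le F(x)\le x^2$. Consequently
$$\tau_-+\frac{\pi^2}6\le\mathcal E_{\rm edge}\le2\tau_-+\frac{\pi^2}3,\qquad \pi^2\le\mathcal E_{\rm comb}\le4\pi^2 .$$
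This has the following consequences:

- If $\tau_+=0$, then $F(x)=x^2/2$ and $\mathcal E=\pi^2/6$.
- If $\tau_-=0$, then $\pi^2/6\le\mathcal E\le\pi^2/3$, whatever the value of $\tau_+$.
- The edge term prevails for $\tau_-\le3$, and the comb term for $\tau_-\ge38$. Moreover $\mathcal E\to4\pi^2$ as $\tau_-\to\infty$.
- If $\tau_-=\tau_+=\tau$, then $F(x)=x^2/2+\mathsf W^2/2+\mathsf W-\tau$, where $\mathsf W$ is the Lambert function evaluated at $\tau e^x$.

### 3.3 Attainability

**Theorem 3.3** *Consider the setting of Theorem 3.1, with $\mathcal E=\pi^2/6$, or that of Theorem 3.2. Suppose that a bound on the intensities is known, as well as a compact parameter set having $\theta$ in its interior. For each large $\rho$, there is a regular estimator such that $\sqrt S(\widehat\theta-\theta)$ is asymptotically normal as $S\to\infty$, with covariance of norm $\exp((\mathcal E+o(1))\rho^2)$. It solves three estimating equations. Their weights are tuned to $\rho$ and $G$, but the equations are unbiased for every parameter and every scene.*

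## 4 Transform approach

From now on, $0\le v_-\le v_+$ may depend on $\rho$, with $v_\pm/\rho^2\to\tau_\pm$. For Theorem 3.1 we take $v_-=0$ and let $v_+$ be a fixed bound on the intensities, unless stated otherwise. The vector $\Delta$ has unit length and may depend on $\rho$. Constants $C$ do not depend on $\rho$ or $\Delta$, whereas constants $C_\rho$ may depend on $\rho$. We take $\rho\ge2$.

**Lemma 4.1** *Let $G$ be unconstrained. If real numbers $(h_q)_{q\in\mathbb N^T}$ satisfy $|h_q|\le C_\rho^{|q|+1}/q!$, then $\sum_qh_q\varphi_q/p$ belongs to $\mathcal H$.*

*Proof.* The support contains a point with positive coordinates, since $v_1\cdots v_T$ does not vanish on it. Hence $\Pr(Q=q)\ge C_\rho^{-|q|-1}/q!$. Also, $\|\varphi_q/p\|_{L^2(p)}^2\le1/\Pr(Q=q)$. The series therefore converges absolutely in $L^2(p)$, and
$$v\mapsto e^{v_1+\dots+v_T}\,\frac{p_v}p=\sum_q\frac{v^q}{q!}\frac{\varphi_q}p$$
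is an entire $L^2(p)$-valued function. Concentrating $\beta$ near a point of the support shows that its value at that point lies in $\mathcal H$. Its inner product with any $f\perp\mathcal H$ thus vanishes identically. Hence every $\varphi_q/p$ lies in $\mathcal H$. □

For $\lambda=x+i\eta$, write $z=e^\lambda$ and
$$e_\lambda(r)=\exp(\lambda r-\rho^2\lambda^2/2),\qquad \widehat d(\lambda)=\int_{\mathbb R} d(r)e_\lambda(r)\,dr .$$
For a single frame, $\widehat\varphi_q=z^q$ and $\widehat p_v=e^{v(z-1)}$. Differentiating the moment generating function of (1), we find that the transform of $\partial_\Delta p_v$ is
$$g_v(\lambda)=\big(\Delta_\alpha v\lambda z+\Delta_c\lambda+\tfrac12\Delta_\sigma\lambda^2\big)e^{v(z-1)}. \tag{5}$$
A change of scene thus produces an entire function of $z$, whereas a change of $\theta$ produces a logarithmic branch point at $z=0$. The branching is measured by
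$$J_v(\lambda)=\frac{g_v(\lambda+i\pi)-g_v(\lambda-i\pi)}{2\pi i}=\big(\Delta_c+\Delta_\sigma\lambda-\Delta_\alpha ve^\lambda\big)e^{-v(1+e^\lambda)}. \tag{6}$$
Finally, set $m_\rho(y)=\max_\pm v_\pm(y-1)$. Then
$$\mathsf E|e_\lambda(R_1)|^2=e^{\rho^2|\lambda|^2}\,\mathsf Ee^{V_1(|z|^2-1)}\le K(\lambda):=\exp\big(\rho^2|\lambda|^2+m_\rho(|z|^2)\big). \tag{7}$$

## 5 Upper bound on the information

### 5.1 Approximation of the score

Define the Chernoff envelope
$$\bar p(r)=\min_{x\in\mathbb R}\exp\big(2\rho^2x^2-2xr+m_\rho(e^{2x})\big). \tag{8}$$

**Proposition 5.1** *Fix $\varepsilon>0$ and $N\ge1$. For all large $\rho$ and all $v\in[v_-,v_+]$, there are real coefficients $h_q(v)$, continuous in $v$ and bounded by $C_\rho^{q+1}/q!$, such that $d_v=\partial_\Delta p_v-\sum_qh_q(v)\varphi_q$ satisfies*
$$d_v(r)^2\le e^{-(\mathcal E-\varepsilon)\rho^2}(1+|r|)^{-N}\,\bar p(r)\qquad(r\in\mathbb R).$$

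*Proof.* Lemma A.1 provides a real polynomial $\omega$, depending only on $\tau_\pm$, $\varepsilon$ and $\rho$, such that
$$\omega(-y)\ge1+y\qquad(y\ge0), \tag{9}$$
$$|\omega(e^\lambda)|^2\le\exp\big(\rho^2(|\lambda|^2+m(e^{2x})-\kappa+\varepsilon)\big), \tag{10}$$
$$|\omega(e^\lambda)|\le\exp\big(C\rho^2(1+|x|)\big). \tag{11}$$

*Step 1: removing the branch point.* For $z\notin(-\infty,0]$, put
$$\Gamma(z)=-\int_0^\infty\frac{J_v(\ln y)}{\omega(-y)}\,\frac{dy}{y+z},\qquad h(z)=g_v(\operatorname{Ln}z)-\omega(z)\Gamma(z),$$
where $\operatorname{Ln}$ is the principal logarithm. By (6), $|J_v(\ln y)|\le e^{-v_-}(2+|\ln y|)$. In addition,
$$\int_{-\pi}^\pi\frac{d\vartheta}{|y+e^{x+i\vartheta}|}\le\frac C{y+e^x}\Big(1+\ln\frac{y+e^x}{|y-e^x|}\Big).$$
Together with (9), these bounds give
$$\int_{-\pi}^\pi|\Gamma(e^{x+i\vartheta})|\,d\vartheta\le Ce^{-v_-}(1+x^2). \tag{12}$$

By the Plemelj formula, $\omega\Gamma$ jumps by $2\pi iJ_v(\ln y)$ across the point $-y$. So does $g_v(\operatorname{Ln}z)$. Hence $h$ is holomorphic on $\mathbb C\setminus\{0\}$. By (12), the circular means of $|h|$ are $O(\ln^2|z|)$ near $0$, and at most $C_\rho e^{C_\rho|z|}$ near infinity. Therefore $h$ is entire, and its Taylor coefficients $h_q(v)$ have the stated properties. For $\eta\notin\pi+2\pi\mathbb Z$,
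$$\widehat d_v(\lambda)=\omega(z)\Gamma(z)+\big[g_v(\lambda)-g_v(\operatorname{Ln}z)\big]. \tag{13}$$

*Step 2: inversion.* Fourier inversion on the line $\operatorname{Re}\lambda=x$ yields
$$d_v(r)^2\le\exp\big(2\rho^2x^2-2xr+m_\rho(e^{2x})\big)A(x)^2,\qquad A(x)=\int_{\mathbb R}\frac{|\widehat d_v(x+i\eta)|}{K(x+i\eta)^{1/2}}\,d\eta. \tag{14}$$
We bound separately the contributions $A_1$ and $A_2$ of the two terms of (13).

The first term is periodic in $\eta$. The sum $\sum_{j\in\mathbb Z}e^{-\rho^2((\vartheta+2\pi j)^2-\vartheta^2)/2}$ is bounded for $|\vartheta|\le\pi$. Hence
$$A_1(x)\le Ce^{-v_-}(1+x^2)\max_{|\vartheta|\le\pi}\frac{|\omega(e^{x+i\vartheta})|}{K(x+i\vartheta)^{1/2}}.$$
By (11), there is a fixed $X$ such that $A_1(x)^2\le e^{-\rho^2(\mathcal E+|x|)}$ for $|x|>X$. For $|x|\le X$, we have $m_\rho(e^{2x})=\rho^2m(e^{2x})+o(\rho^2)$. There (10) gives $A_1(x)^2\le e^{-\rho^2(\mathcal E_{\rm edge}-2\varepsilon)}$.

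The second term of (13) vanishes for $|\eta|<\pi$. Since $m_\rho(|z|^2)\ge v(|z|^2-1)$, its ratio to $K^{1/2}$ is at most
$$C\rho^2(1+|\lambda|)^2(1+|z|)\exp\big(-\tfrac12(\rho^2|\lambda|^2+v|z-1|^2)\big).$$
We may assume $\varepsilon<1$. For large $\rho$ we have $v\ge(1-\varepsilon)\tau_-\rho^2$. Thus, for $|\eta|\ge\pi$,
$$\rho^2|\lambda|^2+v|z-1|^2\ge\varepsilon\rho^2|\lambda|^2+(1-\varepsilon)\rho^2\mathcal E_{\rm comb}.$$

As $\mathcal E_{\rm comb}<40$, the two estimates show that, for large $\rho$,
$$A(x)^2\le\exp\big(-\rho^2(\mathcal E-40\varepsilon)-2N|x|\big)\qquad(x\in\mathbb R).$$
In (14), take for $x$ the minimizer in (8). By Lemma B.1, it satisfies $1+|r|\le C\rho^2e^{2|x|}$. The result follows after renaming $\varepsilon$. □

### 5.2 Upper bounds in Theorems 3.1 and 3.2

For $r\in\mathbb R^T$, set
$$D(r)=\int\sum_{t=1}^Td_{v_t}(r_t)\prod_{t'\ne t}p_{v_{t'}}(r_{t'})\,dG(v).$$
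In both theorems $G$ is unconstrained. Lemma 4.1 shows that $\ell_\Delta-D/p\in\mathcal H$, whence
$$\Delta^\top I\Delta\le\int D^2/p .$$

Under (H), Proposition 5.1 and Lemma B.1 give
$$\frac{D^2}p\le\rho^Ce^{-(\mathcal E-\varepsilon)\rho^2}\sum_t(1+|r_t|)^{C-N}\prod_{t'\ne t}(1+|r_{t'}|)^Ce^{-|r_{t'}|/\rho^2},$$
with $C$ independent of $N$. We choose $N>C+1$ and integrate. This proves the upper bound in Theorem 3.2.

For Theorem 3.1, apply Proposition 5.1 with $v_-=v_+=v$ and $\tau_\pm=0$. The polynomial $\omega$ is the same for all $v$. The conclusion is uniform over bounded $v$, because it holds along every bounded family $v=v(\rho)$. With Lemma B.1 and $N$ large, we obtain
$$\sup_v\int d_v^2/p_v\le\rho^Ce^{-(\pi^2/6-\varepsilon)\rho^2}.$$
By the Cauchy–Schwarz inequality, $\int D^2/p$ is at most $T^2$ times this supremum. □

## 6 Lower bound on the information

Call a compactly supported complex measure $\nu$ on $\mathbb C$ *admissible* if $\int e^{q\lambda}d\nu=0$ for every $q\in\mathbb N$. The variable $\int e_\lambda(R_1)\,d\nu$ then has conditional mean zero given $(V,Q)$, so it is orthogonal to $\mathcal H$.

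Let $\mathcal T$ be the real vector space formed by the real parts of these variables. Let $\Lambda$ be the norm of the projection of $\ell_\Delta$ on the closure of $\mathcal T$. Then $\Delta^\top I\Delta\ge\Lambda^2$. With $g=\mathsf Eg_{V_1}$, inequality (7) gives
$$\Big|\int g\,d\nu\Big|\le\Lambda\int K^{1/2}d|\nu|\qquad\text{for every admissible }\nu. \tag{15}$$

We shall use the normalized jump
$$\widetilde J(\lambda)=e^{v_-(1+e^\lambda)}\,\mathsf EJ_{V_1}(\lambda),\qquad\lambda\in\mathcal D=\{\operatorname{Re}\lambda<0\}\cup\{|\operatorname{Im}\lambda|<\pi/2\}.$$
By Lemma C.1, it is $O(\rho^2)$ on compact subsets of $\mathcal D$, and its $L^2$ norm on any fixed segment of $\mathcal D$ is at least $e^{-o(\rho^2)}$.

The next two propositions hold in the setting of either theorem. Together with Section 5, they complete the proofs of Theorems 3.1 and 3.2.

### 6.1 The comb term

**Proposition 6.1** $\Lambda^2\ge\exp(-(\mathcal E_{\rm comb}+o(1))\rho^2)$.

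*Proof.* The measure $\delta_\lambda-\delta_{\lambda-2\pi i}$ is admissible. If $\operatorname{Im}\lambda\ge\pi$, then $K(\lambda-2\pi i)\le K(\lambda)$. If also $\operatorname{Re}\lambda<0$, then (6) and (15) yield
$$\Lambda^2\ge\pi^2|\widetilde J(\lambda-i\pi)|^2\exp\big(-\rho^2|\lambda|^2-v_-|e^\lambda-1|^2\big).$$
In (4), replacing a positive real part of $\lambda$ by zero decreases both terms. For every $\varepsilon>0$, there is thus a segment of $\{\operatorname{Re}\lambda<0,\ \operatorname{Im}\lambda\ge\pi\}$ on which the objective is at most $\mathcal E_{\rm comb}+\varepsilon$. It remains to apply Lemma C.1 to this segment, translated by $-i\pi$. □

### 6.2 The edge term

**Proposition 6.2** $\Lambda^2\ge\exp(-(\mathcal E_{\rm edge}+o(1))\rho^2)$.

*Proof.* Fix $\varepsilon>0$ and put $\Phi(\lambda)=|\lambda|^2+m(e^{2\operatorname{Re}\lambda})$. Brackets $\langle\cdot\rangle$ denote the mean over $\vartheta\in(-\pi,\pi)$.

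*Step 1: a loop around $z=0$.* For a real polynomial $L$, set
$$\lambda(\vartheta)=i\vartheta+L(e^{i\vartheta}),\qquad u(\vartheta)=\operatorname{Re}\lambda(\vartheta).$$
We claim that $L$ can be chosen so that $\langle\Phi(\lambda)\rangle\le\kappa+\varepsilon$.

The function $L(\zeta)+2\operatorname{Ln}(1+\zeta)$ belongs to the Hardy space $H^2$ and is real at $0$. On the unit circle, its real part is $u+\ln(4\cos^2(\vartheta/2))$ and its imaginary part is $\operatorname{Im}\lambda$. By Parseval's identity, $\langle(\operatorname{Im}\lambda)^2\rangle$ equals the variance of the real part.

Let $b$ attain $\kappa$ in (3), and put $X(\vartheta)=b-\ln\cos^2(\vartheta/2)$. This has the law of $b+\xi$, and
$$\langle\Phi(\lambda)\rangle\le\big\langle u^2+(u-X)^2+m(e^{2u})\big\rangle. \tag{16}$$
Minimize the integrand pointwise over $|u|\le n$. The minimizer is a bounded, monotone and continuous function of $X$, hence an even continuous function on the circle. The minimum lies between $F(X)$ and $X^2$, and tends to $F(X)$ as $n\to\infty$. So the right-hand side of (16) tends to $\kappa$. Uniform approximation of the minimizer by cosine polynomials proves the claim.

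The function $\Phi(\lambda(\vartheta))$ is also even and continuous on the circle. We can therefore choose a real polynomial $H$ with
$$\operatorname{Re}H(e^{i\vartheta})\ge\Phi(\lambda(\vartheta)),\qquad H(0)\le\kappa+2\varepsilon .$$

*Step 2: collapsing the loop.* Let $\chi$ be a polynomial. Let $\nu$ be the image, under $e^{i\vartheta}\mapsto\lambda(\vartheta)$, of the measure $\chi(-\zeta)e^{-\rho^2H(\zeta)/2}d\zeta/(2\pi i)$ on the unit circle. Since $e^{\lambda}=\zeta e^{L(\zeta)}$, Cauchy's theorem shows that $\nu$ is admissible. By the choice of $H$,
$$\int K^{1/2}d|\nu|\le e^{o(\rho^2)}\max_{|\zeta|=1}|\chi|.$$
Now deform the circle onto the two sides of the cut $[-1,0]$. The singularity at $0$ is only logarithmic and contributes nothing. With $a(w)=\ln w+L(-w)$ and $f=\widetilde J\circ a$, inequality (15) becomes
$$\Big|\int_0^1f(w)\chi(w)\,e^{-\rho^2H(-w)/2-v_-(1+e^{a(w)})}\,dw\Big|\le\Lambda\,e^{o(\rho^2)}\max_{|\zeta|=1}|\chi|. \tag{17}$$

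*Step 3: preventing cancellation.* The function $f$ is real but may change sign. For $\delta>0$, put
$$P(w)=H(-w)+2\tau_-(1+e^{a(w)})-2\delta\ln w,\qquad P_*=\min_{(0,1]}P .$$
As $w\to0$, the first two terms tend to $H(0)+2\tau_-$. We can thus fix $\delta$ so small that $P_*\le\mathcal E_{\rm edge}+3\varepsilon$. We then fix $w_1\in(0,1)$ such that $P\ge P_*+1$ on $(0,w_1]$.

The function $f$ is holomorphic and $O(\rho^2)$ on a fixed complex neighborhood of $[w_1,1]$. Let $Y$ be its Chebyshev expansion on this interval, truncated at degree $n=\lfloor\delta'\rho^2\rfloor$. There are constants $c_1,c_2>0$, independent of $\delta'$, such that
$$|f-Y|\le C\rho^2e^{-c_1n}\ \text{ on }[w_1,1],\qquad|Y|\le C\rho^2e^{c_2n}\ \text{ on the closed unit disc}.$$
Fix $\delta'>0$ with $c_2\delta'\le\min(\varepsilon,1/4)$, and take $\chi(w)=w^{\lceil\delta\rho^2\rceil}Y(w)$. The integral in (17) splits into three parts.

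- The interval $(0,w_1)$ contributes at most $e^{-\rho^2(P_*/2+1/4-o(1))}$ in absolute value, since $|f(w)|\le C\rho^2(1+|\ln w|)$.
- On $[w_1,1]$, the term $f\,(Y-f)$ contributes at most $e^{-\rho^2(P_*/2+c_1\delta'-o(1))}$ in absolute value.
- On $[w_1,1]$, the term $f^2$ contributes at least $e^{-\rho^2(P_*/2+o(1))}$. Indeed, the integrand is nonnegative. We may restrict it to a fixed interval on which $a'\ne0$ and $P$ is as close to $P_*$ as we wish, and apply Lemma C.1.

The last part dominates. Hence (17) gives $\Lambda^2\ge e^{-\rho^2(\mathcal E_{\rm edge}+5\varepsilon+o(1))}$, and $\varepsilon$ is arbitrary. □

### 6.3 Construction of the estimator

*Proof of Theorem 3.3.* Let $\ell$ be the vector of the three scores. Let $I_0$ be the Gram matrix of their projections on the closure of $\mathcal T$. Propositions 6.1 and 6.2 show that $\|I_0^{-1}\|\le e^{(\mathcal E+o(1))\rho^2}$. Approximate the three projections by elements of $\mathcal T$, with measures $\nu_1,\nu_2,\nu_3$, and set
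$$\psi_j(r;\theta)=\operatorname{Re}\int\exp\Big(\frac{\lambda(r-c)}\alpha-\frac{\sigma^2\lambda^2}{2\alpha^2}\Big)\,d\nu_j(\lambda).$$
These functions have mean zero under every $\theta$ and every scene. They are smooth in $\theta$, and their derivatives are bounded locally by $C_\rho e^{C_\rho|r|}$. Differentiating the zero mean gives $-\mathsf E\,\partial_\theta\psi=\mathsf E[\psi\ell^\top]=:\Sigma$. With a close enough approximation, $\Sigma$ is invertible and $\Sigma^{-1}\mathsf E[\psi\psi^\top]\Sigma^{-\top}$ has norm at most $2\|I_0^{-1}\|$.

A consistent pilot estimator is needed to select a root. The law of $R_1$ identifies $\theta$. Indeed, as $x\to-\infty$,
$$\ln\mathsf Ee^{xR_1}=\tfrac12\sigma^2x^2+cx+\ln\Pr(Q_1=0)+o(1).$$
This determines $\sigma^2$ and $c$, and hence the law of $\alpha Q_1$, whose smallest positive atom is $\alpha$. The parameter set and the set of possible laws of $V_1$ are compact. Minimizing the Kolmogorov distance to the empirical law of $(R_{s,1})_s$ therefore gives a consistent pilot.

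Let $\widehat\theta$ be the root of $\sum_s\psi(R_{s,1};\theta)=0$ nearest to the pilot, or the pilot itself if there is no root. By the classical theory of smooth estimating equations [12, Theorems 5.41 and 5.42], it is asymptotically linear with influence function $\Sigma^{-1}\psi$. This function is orthogonal to $\mathcal H$, and its covariance with $\ell$ is the identity. By Le Cam's third lemma, $\widehat\theta$ is regular. Its covariance is at least $I^{-1}$ and has norm at most $2\|I_0^{-1}\|$. □

## 7 Application to photobleaching sequences

The decay law of [1] removes the exponential cost exactly when there are at least three frames.

**Proposition 7.1** *Let $V_t=ue^{-kt}$, where $(u,k)$ has a fixed density with compact support in $(0,\infty)^2$. If $T\le2$, every eigenvalue of $I$ equals $\exp(-(\pi^2/6+o(1))\rho^2)$. If $T\ge3$, every eigenvalue is at least $\rho^{-C}$ for $\rho\ge2$.*

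*Proof.* For $T\le2$ the scene has a density, and Theorem 3.1 applies.

Let $T\ge3$, and write $\lambda_t=\ln z_t$ for $z\in(0,\infty)^T$. Given a polynomial $\mathcal P$ in $T$ variables, put
$$f_{\mathcal P}=\mathcal P(\partial_z)\prod_te_{\lambda_t}(R_t)\Big|_{z=\mathbf 1}.$$
This is a polynomial in $R$ and $\rho^2$, and $\mathsf E[f_{\mathcal P}\mid V]=\mathcal P(V)$. It is therefore orthogonal to $\mathcal H$ when $\mathcal P$ is a multiple of $v_1v_3-v_2^2$. With $M(z)=\mathsf E\exp\sum_tV_t(z_t-1)$, we have
$$\mathsf E[\ell_\Delta f_{\mathcal P}]=\mathcal P(\partial_z)g(\mathbf 1),\qquad g=\sum_t\big(\Delta_c\lambda_t+\tfrac12\Delta_\sigma\lambda_t^2+\Delta_\alpha\lambda_tz_t\partial_t\big)M .$$
This linear form in $\Delta$ does not depend on $\rho$.

Suppose that some $\Delta\in\mathbb R^3$ annihilates it for all these multiples. Then $(\partial_1\partial_3-\partial_2^2)g$ vanishes identically. Let $z_2\downarrow0$, with the other coordinates equal to $1$. Both $M$ and $\partial_2M$ have positive limits. The coefficients of $z_2^{-2}\ln z_2$, $z_2^{-2}$ and $z_2^{-1}$ give successively $\Delta_\sigma=0$, $\Delta_c=0$ and $\Delta_\alpha=0$.

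Hence three fixed multiples $\mathcal P_j$ give independent linear forms. For unit $\Delta$,
$$1\le C\max_j|\mathsf E[\ell_\Delta f_{\mathcal P_j}]|\le\rho^C(\Delta^\top I\Delta)^{1/2}.\qquad\square$$

## 8 Conclusions

For unconstrained fixed scenes, and for scenes satisfying (H), we have found the exact exponent of the Cramér–Rao bound for Poisson-Gaussian calibration with unknown intensities. When dim pixels are present, the dominant information comes from the lower end of the count lattice and not from its periodicity.

The number of pixels tends to infinity before $\rho$ does, and the $o(1)$ terms are not quantified. The results therefore do not give numerical error bars for a particular sensor. They also assume exactly Gaussian read noise and no quantization. Finite-sample bounds and a data-driven choice of the weights remain open.

## A Construction of the polynomial $\omega$

**Lemma A.1** *For every $\varepsilon>0$ and all large $\rho$, there is a real polynomial $\omega$ satisfying (9), (10) and (11).*

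*Proof. Step 1: an equilibrium measure.* For large $A$, let $F_A$ agree with $F$ on $(-\infty,A]$ and with its tangent at $A$ beyond. These functions are coercive, increase with $A$, and satisfy $0\le F-F_A\le(x-A)_+^2$. Hence $\kappa_A=\min_b\mathsf EF_A(b+\xi)$ tends to $\kappa$. Fix $A$ with $F'(A)>0$ and $\kappa_A\ge\kappa-\varepsilon/4$. A minimizer $b$ satisfies $\mathsf EF_A'(b+\xi)=0$, so $b<A$.

Put $y_0=e^b$. For $y\in\mathbb C\setminus[y_0,\infty)$, let $w=\sqrt{y_0-y}$ with $\operatorname{Re}w>0$, and define
$$\begin{aligned}\Psi(y)&=\frac2\pi\int_0^\infty\frac{w}{w^2+\eta^2}\,F_A'\big(\ln(y_0+\eta^2)\big)\,d\eta\\&=F'(b)+\frac2\pi\int_b^A\arctan\Big(\frac w{\sqrt{e^x-y_0}}\Big)F''(x)\,dx .\end{aligned}$$
The substitution $\eta=\sqrt{y_0}\cot\vartheta$ in the first expression gives $\Psi(0)=\mathsf EF_A'(b+\xi)=0$. In the second, the singularities of the integrand are logarithmic. It shows that:

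- $\Psi$ is bounded, and continuous up to both sides of the slit;
- $\operatorname{Re}\Psi(e^x)=F_A'(x)$ for $x\ge b$, and $\Psi(e^x)\ge F'(b)\ge F_A'(x)$ for $x<b$;
- $\operatorname{Im}\Psi\le0$ in the upper half-plane, $\Psi$ is real on $(-\infty,y_0)$, and $\Psi(-\infty)=F'(A)$.

The Nevanlinna representation of $-\Psi$ now gives a positive measure $\mu$ on $[y_0,\infty)$ such that
$$\Psi(y)=2\int\frac y{y-y'}\,d\mu(y').$$
Letting $y\to-\infty$ shows that its mass is $F'(A)/2$. Consider
$$U(y)=2\int\ln|1-y/y'|\,d\mu(y')=\operatorname{Re}\int_0^y\Psi(\zeta)\frac{d\zeta}\zeta .$$
This identity extends to the slit by monotone convergence. The difference $U(e^x)-F_A(x)$ is nondecreasing for $x<b$ and constant for $x\ge b$.

As a function of $w$, $U$ is harmonic in the right half-plane, continuous on its closure, and of logarithmic growth. It is therefore the Poisson integral of its boundary values. Since $U=0$ at $y=0$, the constant equals $-\kappa_A$. Thus
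$$U(e^x)\le F(x)-\kappa+\varepsilon/4\qquad(x\in\mathbb R). \tag{18}$$

*Step 2: discretization.* Take $n=\lceil\rho^2\mu(\mathbb R)\rceil$ quantiles $y_j\ge y_0$ of $\mu$, so that $\rho^{-2}\sum_j\delta_{y_j}\to\mu$ weakly. Put $\omega_0(y)=\prod_j(1-y/y_j)$.

Let $x_\rho\to x$ and $\delta>0$. For large $\rho$, the function $y'\mapsto\ln|1-e^{x_\rho}/y'|$ is at most $\ln(|1-e^x/y'|+\delta)$, which is bounded and continuous on $[y_0,\infty)$. Letting $\delta\to0$, we obtain
$$\limsup\rho^{-2}\ln\omega_0(e^{x_\rho})^2\le U(e^x).$$
On compact sets we use this bound and (18). For large $|x|$, we use $|\omega_0(e^x)|\le(1+e^x/y_0)^n$ and $F(x)\ge x^2/2-\tau_-$. For all large $\rho$, it follows that
$$\omega_0(e^x)^2\le\exp\big(\rho^2(F(x)-\kappa+\varepsilon/2)-2|x|\big)\qquad(x\in\mathbb R). \tag{19}$$

*Step 3: Gaussian smoothing.* Define $\omega$ by
$$\omega(e^\lambda)=\frac\rho{\sqrt{2\pi}}\int_{\mathbb R}\omega_0(e^{x'})\,e^{-\rho^2(x'-\lambda)^2/2}\,dx'. \tag{20}$$
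This multiplies the coefficient of degree $j$ by $e^{j^2/(2\rho^2)}$. Since $n=O(\rho^2)$, (11) follows. The coefficients still alternate in sign, so $\omega(-y)\ge1+y\sum_jy_j^{-1}$. The sum tends to infinity, which gives (9).

Finally, (3) implies $F(x')-(x'-x)^2\le x^2+m(e^{2x})$. Inserting this and (19) in (20) proves (10). □

## B Estimates for the densities

**Lemma B.1** *For large $\rho$, the following hold.*

1. *For $v\in[v_-,v_+]$, we have $p_v(r)\le\bar p(r)\le Ce^{-|r|/\rho^2}$.*
2. *The minimizer $x$ in (8) satisfies $1+|r|\le C\rho^2e^{2|x|}$.*
3. *If $v_-=v_+=v$, then $p_v(r)\ge\bar p(r)\,(\rho(1+|r|))^{-C}$.*
4. *Under (H), $p(r)\ge\prod_t\bar p(r_t)\,(\rho(1+|r_t|))^{-C}$.*

*Proof.* Exponential tilting gives
$$\mathsf P_v(q)\varphi_q(r)=e^{2\rho^2x^2-2xr+v(e^{2x}-1)}\;\mathsf P_{ve^{2x}}(q)\,\varphi_q(r-2\rho^2x). \tag{21}$$
Summing over $q$ and using $\varphi_q\le1$ yields $p_v\le\bar p$. Taking $2x=\pm\rho^{-2}$ in (8) completes item 1.

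At the minimizer, $r=2\rho^2x+v^*e^{2x}$ for some $v^*\in[v_-,v_+]$ such that $v^*(e^{2x}-1)=m_\rho(e^{2x})$. This gives item 2.

Put $\mu=v^*e^{2x}$ and $q=\lfloor\mu\rfloor$. Considering the two signs of $x$ shows that $\mu\le|r|+v_+$. By Stirling's formula, $\mathsf P_\mu(q)\varphi_q(\mu)\ge(C\rho\sqrt{1+\mu})^{-1}$. Hence (21) gives
$$\mathsf P_{v^*}(q)\varphi_q(r)\ge\bar p(r)\,(\rho(1+|r|))^{-C},$$
which proves item 3.

For item 4, put $l=v_+-v_-$. If $v^*$ lies in the lower half of $[v_-,v_+]$, consider the interval $[v^*,\,v^*+\min(1,l/2)]$. Otherwise consider $[v^*-l/(2+2q),\,v^*]$. On this interval $\mathsf P_v(q)\ge\mathsf P_{v^*}(q)/e$, and its length is at least $l/(2(1+q)(1+v_+))$. We do this for each frame and apply (H) to the product of the intervals. □

## C Nondegeneracy of the jump

**Lemma C.1** *In the setting of Theorem 3.1 or 3.2, $\widetilde J=O(\rho^2)$ on compact subsets of $\mathcal D$. For every fixed closed segment $\mathcal I\subset\mathcal D$ of positive length,*
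$$\int_{\mathcal I}|\widetilde J|^2|d\lambda|\ge e^{-o(\rho^2)}.$$

*Proof.* For $j=0,1$, let $M_j(z)=\mathsf E[V_1^je^{(V_1-v_-)(z-1)}]$. With $z=-e^\lambda$, formula (6) reads
$$\widetilde J(\lambda)=(\Delta_c+\Delta_\sigma\lambda)M_0(z)+\Delta_\alpha zM_1(z).$$
On $\mathcal D$ we have $\operatorname{Re}z<1$, so $|M_j|\le v_+^j$. This is the first assertion.

Next, $M_0(0)$ and $M_1(0)$ are at least $\rho^{-C}$. In Theorem 3.1 they are positive constants. Under (H), let $l=\min(1,v_+-v_-)$. The event $V_1-v_-\in[l/2,l]$ has probability at least $\rho^{-C}$, and $V_1\ge1/2$ on it.

Call a quantity *negligible* if it is $O(e^{-\delta\rho^2})$ for some $\delta>0$. Suppose that the integral is negligible along a subsequence. Since $\widetilde J'=O(\rho^2)$ on $\mathcal I$, the supremum of $|\widetilde J|$ on $\mathcal I$ is negligible too.

We use the two-constants theorem [16] in the following form. For every compact $\mathcal K\subset\mathcal D$, there are $\beta\in(0,1)$ and a compact $\mathcal K'\subset\mathcal D$ such that all holomorphic $f$ satisfy
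$$\sup_{\mathcal K}|f|\le\big(\sup_{\mathcal I}|f|\big)^\beta\big(\sup_{\mathcal K'}|f|\big)^{1-\beta}.$$
Thus $\widetilde J$ is negligible on every compact subset of $\mathcal D$.

On the circle $|z|=1/2$, we have $\widetilde J(\lambda+2\pi i)-\widetilde J(\lambda)=2\pi i\Delta_\sigma M_0(z)$. Averaging shows that $\Delta_\sigma M_0(0)$ is negligible, and hence so is $\Delta_\sigma$. Then $\Delta_cM_0+\Delta_\alpha zM_1$ is negligible on this circle. Its first two Taylor coefficients are $\Delta_cM_0(0)$ and $\Delta_cM_0'(0)+\Delta_\alpha M_1(0)$. Therefore $\Delta_c$ and $\Delta_\alpha$ are negligible. This contradicts $|\Delta|=1$. □
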